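\documentclass[aps,pra,reprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\allowdisplaybreaks

\begin{document}

\title{Optimal unitary channel certification at every confidence level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A certificate for a quantum gate is only as reliable as the test behind it. Jeon and Oh showed that $\Theta(\sqrt d/\eps)$ queries to a $d$-dimensional unitary channel and its inverse decide, with constant error probability, whether the channel equals a target or is $\eps$-far from it in diamond distance. For error probability $\delta$, the best known algorithms use $\cO(\sqrt d\log(1/\delta)/\eps)$ queries. We show that this is not optimal, and that the query complexity is
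\[
\Theta\!\left(\frac{\sqrt{d\log(1/\delta)}+\log d\,\log(1/\delta)}{\eps}\right)
\]
in all three parameters. The saving reaches a factor of order $\sqrt d/\log d$, and the factor $\log d$ cannot be removed. Our algorithm never rejects the correct channel. The same number of queries certifies an arbitrary noisy channel from a circuit implementing it, and estimates the diamond distance between unitary channels. In contrast, without the inverse, algorithms that stay coherent for $k$ queries at a time have query complexity $\Theta(d\log(1/\delta)/(\eps^2\min\{k,1/\eps\}))$. Both quantum memory and the inverse are therefore needed to gain confidence faster than by repetition.
\end{abstract}

\maketitle

\section{Introduction}

A faulty quantum gate that passes inspection compromises every computation built on it. Tomography would expose the fault, but it costs $\Theta(d^2/\eps)$ queries even for a unitary gate in dimension $d$ at precision $\eps$~\cite{HKOT}. \textit{Certification} asks only whether the gate is correct or far from correct, and is much cheaper~\cite{FFGO,RASDG}.

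For unitary channels, Jeon and Oh~\cite{JO} determined the cost of certification with success probability $2/3$. It is $\Theta(d/\eps^2)$ without quantum memory, and $\Theta(\sqrt d/\eps)$ with quantum memory and the inverse channel. A useful certificate, however, must let a faulty gate pass with a much smaller probability $\delta$. The usual remedy is to repeat the test, which multiplies the cost by $\log(1/\delta)$. For phase estimation this overhead is unavoidable~\cite{MdW}, whereas for Boolean search it can be reduced to $\sqrt{\log(1/\delta)}$~\cite{BCWZ}. Certification has features of both tasks, since it searches for a continuous phase in an unknown basis.

Here we determine the query complexity of unitary channel certification for every $\delta$. We first prove that repetition is optimal for algorithms that lack either quantum memory or the inverse. We then give an algorithm that uses both resources and outperforms repetition, together with a matching lower bound. The complexity is the sum of a search term $\sqrt{d\log(1/\delta)}/\eps$ and a term $\log d\,\log(1/\delta)/\eps$, which exceeds the cost of phase estimation by a factor $\log d$.

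Section~\ref{sec:setup} defines the task and the access models, and Sec.~\ref{sec:works} compares our results with earlier work. Section~\ref{sec:worst} gives the tight bounds for certification. Section~\ref{sec:est} extends them to distance estimation, and Sec.~\ref{sec:disc} discusses limitations and open questions. Complete proofs are in the appendices.

\section{Problem setup}
\label{sec:setup}

We are given a black box for $\cE_U(\rho)=U\rho U^\dagger$, where $U$ is a unitary on $\mathbb C^d$. Composing with the inverse of the known target makes the target the identity, so the hypotheses are
\begin{equation}
H_0:\cE_U=\cE_I\quad\text{vs.}\quad H_1:D(\cE_U,\cE_I)\ge\eps .
\end{equation}
Here $D(\cE,\mathcal F)=\|\cE-\mathcal F\|_\diamond\in[0,2]$. Throughout, $d\ge2$, $0<\eps\le1/2$ and $0<\delta\le1/3$. All implied constants are universal. We write
\begin{equation}
L=\ln(1/\delta),\qquad Q(d,\delta)=\sqrt{dL}+L\ln d .
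\end{equation}

An algorithm is \textit{$\delta$-sound} if it accepts with probability at least $2/3$ under $H_0$, and with probability at most $\delta$ for every channel in $H_1$. It is \textit{one-sided} if it accepts with certainty under $H_0$. Our lower bounds hold for all $\delta$-sound algorithms, and our certification algorithms are one-sided. The results therefore also cover the convention in which both errors are at most $\delta$. The query count $N$ is the maximum over all execution branches.

An algorithm has \textit{coherence length} $k$ if it runs in blocks of at most $k$ queries and keeps only classical measurement records between blocks. Each block may depend on the earlier records. \textit{Incoherent} algorithms have $k=1$, and \textit{coherent} algorithms have no limit on $k$. Ancillas are unrestricted. In the lower bounds a query may be the operator
\begin{equation}
\label{eq:query}
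(U\oplus U^\dagger\oplus I)\otimes I_{\rm anc},
\end{equation}
which includes controlled and inverse queries. For a \textit{forward-only} algorithm the summand $U^\dagger$ is absent. Our algorithms do not need controlled queries.

We also consider a general channel $\mathcal N$ with \textit{source-code access}~\cite{CWZ}. In that model one queries $W$ and $W^\dagger$, where $W$ is a unitary with $\mathcal N(\rho)=\tr_E[W(\rho\otimes\ket0\bra0_E)W^\dagger]$. Access to $U$ and $U^\dagger$ is the case of a trivial environment $E$.

\section{Background and Contributions}
\label{sec:works}

The closest works are those of Jeon and Oh~\cite{JO} and of Chen, Wang, and Zhang~\cite{CWZ}. The former extended lower bounds for noisy channels~\cite{FFGO,RASDG} to unitary channels, and gave the $\cO(\sqrt d/\eps)$ algorithm. The latter certify general channels with $\cO(dL/\eps^2)$ incoherent queries, $\cO(dL/\eps)$ forward-only queries, or $\cO(\sqrt d\,L/\eps)$ source-code queries, and show that these bounds are tight for constant $\delta$. Allen \textit{et al.}~\cite{ACCGL} proved an $\Omega(d/\eps)$ forward-only bound for Hamiltonian dynamics at constant error. Bao and Wang~\cite{BW} estimate the diamond distance between unitary channels with $\cO(\sqrt d/\eps)$ queries, or $\cO(\sqrt d\,L/\eps)$ at error $\delta$; see also Ref.~\cite{JW} on extremal eigenphases. Other recent work restricts the noise or the probes~\cite{GJD,LL}.

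\begin{table}[b]
\caption{Query complexity of unitary channel certification at error $\delta=e^{-L}$. The earlier upper bounds are from Ref.~\cite{CWZ}.}
\label{tab}
\footnotesize
\begin{ruledtabular}
\begin{tabular}{llll}
Model & Earlier lower & Earlier upper & This work\\ \hline
Incoherent & $d/\eps^2$~\cite{JO} & $dL/\eps^2$ & $\Theta(dL/\eps^2)$\\
Forward-only & $d/\eps$~\cite{ACCGL} & $dL/\eps$ & $\Theta(dL/\eps)$\\
With inverse & $\sqrt d/\eps$~\cite{JO} & $\sqrt d\,L/\eps$ & $\Theta\big(\frac{\sqrt{dL}+L\ln d}{\eps}\big)$
\end{tabular}
\end{ruledtabular}
\end{table}

Our main contribution is the last row of Table~\ref{tab}, where both bounds improve. The upper bound is smaller than those of Refs.~\cite{JO,CWZ,BW} by a factor of order $\min\{\sqrt L,\sqrt d/\ln d\}$, for each of the three tasks considered there. The lower bound shows that no further asymptotic improvement is possible. Our second contribution is the tight lower bound in the other two rows, and for every coherence length between them. It holds for unitary alternatives, and even if the correct channel may be rejected one time in three.

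Several of our tools come from earlier work. Hillery and Bu\v zek~\cite{HB} used the antisymmetric state to reach the eigenvectors of an unknown unitary, and Haah \textit{et al.}~\cite{HKOT} used one eigenvector as a phase reference for another. Running a feedback network against a clock is the transducer method of Belovs, Jeffery, and Yolcu~\cite{BY,BJY}. High-precision versions appear in the work of Low~\cite{Low}, who uses analyticity of the transfer function, and of An \textit{et al.}~\cite{An}. Our Lemma~\ref{lem:clock} is a simple form of this principle, and we do not claim it as new. Our window function follows Ingham~\cite{Ingham}. The term $\sqrt{dL}$ in the lower bound rests on the small-error degree of OR~\cite{BCWZ,dW}. The new steps are the transfer function behind Lemma~\ref{lem:arc}, the argument that forces the term $L\ln d$, and the relative-entropy bounds behind Theorems~\ref{thm:block} and~\ref{thm:fwd}.

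\section{Worst-case query complexity}
\label{sec:worst}

All our arguments work with eigenangles. We write $\dist$ for distance on the circle $\mathbb R/2\pi\mathbb Z$, and use the following known formula.

\begin{lemma}[\cite{Acin,HKOT}]
\label{lem:dist}
If $\ell$ is the length of a shortest arc containing all eigenangles of $U$, then $D(\cE_U,\cE_I)=2\sin(\min\{\ell,\pi\}/2)$.
\end{lemma}

Put $s=2\arcsin(\eps/2)$, so that $\eps\le s\le1.02\eps$. If two eigenangles are at distance at least $s$, then $H_1$ holds. Conversely, under $H_1$ every eigenangle is at distance at least $\eps/2$ from some other eigenangle.

\subsection{Query complexity for incoherent algorithms}

We treat incoherent algorithms together with all algorithms of short coherence length.

\begin{theorem}
\label{thm:block}
For every integer $1\le k\le1/\eps$, the query complexity of $\delta$-sound certification with coherence length $k$ is $\Theta(dL/(k\eps^2))$. The lower bound allows inverse queries. The upper bound is attained by a one-sided, forward-only algorithm.
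\end{theorem}

The case $k=1$, $\delta=1/3$ of the lower bound is Theorem~1 of Ref.~\cite{JO}.

\begin{proof}[Proof sketch of Theorem~\ref{thm:block}]
Rotate a single basis state by an angle $\theta\in[s,2s]$. Soundness forces the relative entropy between the null and alternative records to be $\Omega(L)$. At an individual $\theta$ this entropy can be infinite, so we average over $\theta$ with a harmonic measure. Subharmonicity then bounds the contribution of each query by $\cO(k\eps^2/d)$, on average over the rotated state. Appendix~\ref{app:block} gives the proof, and shows that Algorithm~\ref{alg:block} attains the bound.
\end{proof}

\begin{algo}[Coherence length $k$]
\label{alg:block}
Repeat the following $\lceil60dL/(k\eps)^2\rceil$ times. Draw $m$ uniformly from $\{1,\dots,k\}$, apply $U^m$ to half of a maximally entangled state, and test whether the state is unchanged. Accept if every test passes.
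\end{algo}

This is a variant, with random powers, of the tests in Ref.~\cite{CWZ}.

\subsection{Query complexity for coherent algorithms}

Without the inverse, coherence beyond $1/\eps$ queries gives no further gain.

\begin{theorem}
\label{thm:fwd}
Every $\delta$-sound, forward-only coherent algorithm makes $N\ge dL/(17\eps)$ queries.
\end{theorem}

With Theorem~\ref{thm:block}, this gives the forward-only complexity $\Theta(dL/(\eps^2\min\{k,1/\eps\}))$ for every $k$. The proof, in Appendix~\ref{app:fwd}, uses the fact that the output state is a polynomial in $e^{i\theta}$ with no negative powers.

We now allow the inverse. The next two theorems are our main result.

\begin{theorem}
\label{thm:lower}
Every $\delta$-sound coherent algorithm makes $N=\Omega((\sqrt{dL}+L\ln d)/\eps)$ queries to $\cE_U$ and $\cE_{U^\dagger}$.
\end{theorem}

\begin{proof}[Proof sketch of Theorem~\ref{thm:lower}]
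For diagonal $U$, the accepting amplitude is an entire function of the eigenangles. We restrict it to a complex disc of eigenangles centered at zero. At every boundary point of this disc, the real parts are spread over a range $\Omega(\eps)$, while all imaginary parts are $\cO(\eps/\ln d)$. The amplitude there is at most $\delta^{1/4}e^{\cO(N\eps/\ln d)}$. Since it is of order one at the center, the maximum principle gives $N=\Omega(L\ln d/\eps)$. For the other term, we truncate the acceptance probability to a polynomial of degree $\cO(N\eps)$ that approximates OR with error $3\delta$. See Appendix~\ref{app:lower}.
\end{proof}

\begin{theorem}
\label{thm:upper}
There is a one-sided, $\delta$-sound coherent algorithm making $N=\cO((\sqrt{dL}+L\ln d)/\eps)$ queries to $\cE_U$ and $\cE_{U^\dagger}$. The same holds for testing $\mathcal N=\cE_I$ against $D(\mathcal N,\cE_I)\ge\eps$ for an arbitrary channel $\mathcal N$ with source-code access.
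\end{theorem}

The algorithms of Refs.~\cite{JO,CWZ} reduce the channel to a single amplitude, which can be as small as about $\eps/\sqrt d$, and then detect that amplitude. We keep the $d$ eigenangles separate instead. Let $U\ket{v_j}=e^{i\vartheta_j}\ket{v_j}$. Up to a phase, the antisymmetric state of $d$ registers equals
\begin{equation}
\label{eq:singlet}
\ket\Psi=\frac1{\sqrt{d!}}\sum_{\sigma\in S_d}\operatorname{sgn}(\sigma)\ket{v_{\sigma(1)}}\cdots\ket{v_{\sigma(d)}}
\end{equation}
for every orthonormal basis, so it can be prepared without queries. Controlled on an index $j\in\{0,\dots,d\}$, swap register $\max\{j,1\}$ into the black box, apply $U$, and swap it back. On the branch $\sigma$ this acts on the index, up to a global phase, as the \textit{phase oracle}
\begin{equation}
O_{\bt}=\operatorname{diag}(1,e^{i\theta_1},\dots,e^{i\theta_d}),
\end{equation}
with $\theta_j=\vartheta_{\sigma(j)}-\vartheta_{\sigma(1)}$. Using $U^\dagger$ gives $O_{\bt}^\dagger$. It remains to test the angles of a phase oracle.

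\begin{lemma}[Arc test]
\label{lem:arc}
Let $A$ be a closed arc with center $c$, possibly a single point, and let $0<g\le2$. There is an algorithm making $\cO(Q(d,\delta)/g)$ queries to $O_{\bt}$ and $O_{\bt}^\dagger$ whose acceptance probability is
\begin{enumerate}
\item at least $1-\delta$ if all $\theta_j$ lie in $A$, and exactly $1$ if all $\theta_j$ equal $c$;
\item at most $\delta$ if $\dist(\theta_j,A)\ge g$ for some $j$.
\end{enumerate}
\end{lemma}

In the second case the other angles are arbitrary. They may lie where phase estimation has no definite answer, so the small-error search algorithm of Ref.~\cite{BCWZ} does not apply directly. Moreover, making each phase estimate reliable would cost a factor $L$.

Our test assigns to each angle a smoothed sign $\Gamma_j\in[-1,1]$, which is close to $1$ on $A$ and close to $-1$ far from $A$. It then produces an amplitude close to a constant multiple of
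\begin{equation}
\label{eq:f}
\prod_{j=1}^d f(\Gamma_j),\qquad f(x)=\frac{1+x}{(1+w)+(1-w)x},
\end{equation}
where $w$ is of order $\sqrt{L/d}$. Since $f(1)=1$ and $f(-1)=0$, one distant angle makes the product negligible, whatever the others are. To bound the cost, attach a factor $\lambda$ to every query. The slope $f'(1)=w/2$ is small, and as a result the product stays below $e^{L/8}$ on a disc $|\lambda|\le e^r$, with $r$ of order $g\min\{w,1/\ln d\}$. A function with this growth can be evaluated at $\lambda=1$ to accuracy $\delta$ with $\cO(L/r)$ queries. Appendix~\ref{app:upper} proves Lemma~\ref{lem:arc} and Theorem~\ref{thm:upper}.

\begin{algo}[Query-optimal coherent certification]
\label{alg:coh}
Prepare $\ket\Psi$. Run the arc test with $A=\{0\}$ and $g=\eps/2$, implementing $O_{\bt}$ and $O_{\bt}^\dagger$ as above. Accept if the arc test accepts.
\end{algo}

\section{Query complexity of distance estimation}
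\label{sec:est}

The arc test tolerates arbitrary angles inside $A$. It can therefore also measure how far a channel is from its target.

\begin{theorem}
\label{thm:est}
For $\eps\le1/6$, estimating $D(\cE_U,\cE_I)$ to additive error $\eps$ with probability at least $1-\delta$ takes $\Theta((\sqrt{dL}+L\ln d)/\eps)$ queries to $\cE_U$ and $\cE_{U^\dagger}$.
\end{theorem}

Applying the theorem to $V^\dagger U$ handles two unknown unitaries. For constant $\delta$ this recovers the result of Bao and Wang~\cite{BW}. Like theirs, our proof uses an interval search in the style of Lin and Tong~\cite{LT}; see Appendix~\ref{app:est}.

\section{Discussion}
\label{sec:disc}

We have determined the query complexity of unitary channel certification jointly in the dimension, the precision and the error probability. Equivalently, once $N$ exceeds a large constant times $\sqrt d/\eps$, the least achievable error is
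\begin{equation}
\delta=\exp\!\left[-\Theta\!\left(\min\left\{\frac{N^2\eps^2}{d},\frac{N\eps}{\ln d}\right\}\right)\right].
\end{equation}
Repetition gives only $\exp[-\Theta(N\eps/\sqrt d)]$. The advantage of the inverse grows from a factor $\sqrt d$ at constant error to a factor $d/\ln d$ at high confidence. Our lower bounds use only unitary channels. Together with Theorem~\ref{thm:upper} and the first two algorithms of Ref.~\cite{CWZ}, they thus settle all three access models of that work for general channels and every $\delta$.

The term $L\ln d$ comes from a new family of hard instances. In the single-basis rotations of Ref.~\cite{JO}, one eigenangle moves. In our family the $j$th largest eigenangle is roughly $\eps\ln(d/j)/\ln d$, so the instance is perturbed on all scales of multiplicity at once.

Our bounds concern queries only, and for constant $\delta$ Theorems~\ref{thm:lower} and~\ref{thm:upper} reduce to the known ones. Algorithm~\ref{alg:coh} stores $d$ registers of dimension $d$, and we do not know whether $\operatorname{polylog}d$ qubits suffice. The high-confidence complexity with the inverse and a finite coherence length $k>1/\eps$ also remains open.

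\clearpage
\onecolumngrid
\appendix
\setcounter{theorem}{0}

\noindent{\LARGE\textbf{Appendices}}

\section*{Contents}
\noindent
A. Worst-case query complexity for incoherent algorithms\\
B. Worst-case query complexity for coherent algorithms\\
C. Query complexity of distance estimation\\
D. Proof of technical lemmas

\section{Worst-case query complexity for incoherent algorithms}
\label{app:block}

We first fix notation for all the lower bounds. By purification, a coherent algorithm, or one block of an algorithm, applies fixed unitaries and queries \eqref{eq:query} to a pure state and ends with a measurement. We write sums over outcomes; for continuous outcomes they become integrals.

Let $U_{j,\theta}=I+(e^{i\theta}-1)\ket j\bra j$. This unitary satisfies $H_1$ for $s\le|\theta|\le\pi$. Let $\Pi_j$ project onto the basis state $\ket j$ in the summands $U$ and $U^\dagger$ of Eq.~\eqref{eq:query}, and let $\psi_t$ be the state before query $t$ when $U=I$. The \textit{query weights} are $q_j=\sum_t\|\Pi_j\psi_t\|^2$. Since $\sum_j\Pi_j\le I$, their sum is at most the number of queries.

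Let $P_0$ and $P_{j,\theta}$ be the distributions of the record of a $\delta$-sound algorithm on $I$ and on $U_{j,\theta}$. By data processing,
\begin{equation}
\label{eq:KL}
\KL(P_0\|P_{j,\theta})\ge\frac23\ln\frac{2}{3\delta}+\frac13\ln\frac1{3(1-\delta)}\ge\frac L5\qquad(s\le|\theta|\le\pi).
\end{equation}
For the last step, the middle expression equals $\frac13\ln2>\frac15\ln3$ at $\delta=1/3$, and its derivative in $L$ is at least $1/2$.

\begin{theorem}
For every integer $1\le k\le1/\eps$, the query complexity of $\delta$-sound certification with coherence length $k$ is $\Theta(dL/(k\eps^2))$. The lower bound allows inverse queries. The upper bound is attained by a one-sided, forward-only algorithm.
\end{theorem}

\begin{proof}
\textit{Lower bound.} Let $\mu$ be the harmonic measure at $0$ of the slit disc $\{|\zeta|<2s\}\setminus[s,2s)$. It is a probability measure on the boundary of this domain. It satisfies $u(0)\le\int u\,d\mu$ for every subharmonic $u$ on $\mathbb C$, with equality if $u$ is harmonic~\cite{Ransford}. The slit has mass $\mu_0>0$, and by scaling $\mu_0$ does not depend on $s$.

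Fix an index $j$ and one block, with query weights $q_j$ and final POVM $\{M_o\}$. The final state of the block on $U_{j,\theta}$ extends to an entire function $\psi(\zeta)$, by replacing $e^{\pm i\theta}$ with $e^{\pm i\zeta}$. Put $p_\zeta(o)=\|M_o^{1/2}\psi(\zeta)\|^2$ and
\[
\mathcal K(\zeta)=\sum_o\left[p_0(o)\ln\frac{p_0(o)}{p_\zeta(o)}-p_0(o)+p_\zeta(o)\right].
\]
Every summand is nonnegative, and $\mathcal K(\theta)=\KL(p_0\|p_\theta)$ for real $\theta$. The logarithm of the norm of an analytic vector function is subharmonic. Hence $\int\ln p_\zeta(o)\,d\mu\ge\ln p_0(o)$, and
\begin{equation}
\label{eq:slit}
\int_{[s,2s]}\KL(p_0\|p_\theta)\,d\mu\le\int\mathcal K\,d\mu\le\int\big(\|\psi(\zeta)\|^2-1\big)\,d\mu=\int\|\psi(\zeta)-\psi(0)\|^2\,d\mu .
\end{equation}
The equality uses $\int\psi\,d\mu=\psi(0)$.

At a complex angle $\zeta$, a query has norm at most $e^{|\zeta|}$ and moves a vector $\phi$ by at most $|\zeta|e^{|\zeta|}\|\Pi_j\phi\|$. We replace the queries one at a time, as in Ref.~\cite{BBBV}, and apply the Cauchy--Schwarz inequality. For $|\zeta|\le2s$ this gives
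\begin{equation}
\label{eq:hybrid}
\|\psi(\zeta)-\psi(0)\|^2\le|\zeta|^2e^{2k|\zeta|}\Big(\sum_t\|\Pi_j\psi_t\|\Big)^2\le240\,s^2k\,q_j ,
\end{equation}
where we used $ks\le1.02$.

By the chain rule, $\KL(P_0\|P_{j,\theta})$ is the expectation of the sum of the relative entropies of the blocks. The expectation is under $P_0$, which depends on neither $j$ nor $\theta$. Integrate over the slit and sum over $j$. Equations~\eqref{eq:KL}--\eqref{eq:hybrid} then give $d\mu_0L/5\le240s^2kN$, which is the lower bound.

\textit{Upper bound.} Algorithm~\ref{alg:block} always accepts under $H_0$. If $U$ has eigenangles $\vartheta_a$, one test fails with probability
\[
1-\mathbb E_m\frac{|\tr U^m|^2}{d^2}=\frac1{d^2}\sum_{a,b}\mathbb E_m\big[1-\cos m(\vartheta_a-\vartheta_b)\big].
\]
Under $H_1$, at least $d$ ordered pairs have $\theta=\dist(\vartheta_a,\vartheta_b)\ge\eps/2$. Consider such a pair. If $k\theta\le\pi$, then $1-\cos m\theta\ge2m^2\theta^2/\pi^2$, whose mean is at least $k^2\eps^2/60$. If $k\theta>\pi$, the Dirichlet kernel formula gives $\mathbb E_m\cos m\theta\le1/(2k\sin(\theta/2))\le1/2$. The same bound follows because $k\eps\le1$. Each test therefore fails with probability at least $k^2\eps^2/(60d)$, and all tests pass with probability at most $e^{-L}$. The number of queries is $\cO(dL/(k\eps^2))$.
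\end{proof}

\section{Worst-case query complexity for coherent algorithms}

\subsection{Lower bound without the inverse}
\label{app:fwd}

\begin{theorem}
Every $\delta$-sound, forward-only coherent algorithm makes $N\ge dL/(17\eps)$ queries.
\end{theorem}

\begin{proof}
Fix $j$, and take the record to be the final decision. The final state on $U_{j,\theta}$ is a vector polynomial $\psi(z)$ in $z=e^{i\theta}$. The product rule gives $\langle\psi(1),\psi'(1)\rangle=q_j$. Let $a_o(z)$ be the projection of $\psi(z)$ onto the outcome $o\in\{\text{accept},\text{reject}\}$.

Apply the Poisson inequality at $\rho\in(0,1)$ to each subharmonic function $\ln\|a_o(z)\|^2$, and sum with weights $P_0(o)=\|a_o(1)\|^2$. This gives
\[
\int_{-\pi}^{\pi}\frac{1-\rho^2}{|e^{i\theta}-\rho|^2}\KL(P_0\|P_{j,\theta})\frac{d\theta}{2\pi}\le\sum_{o:\,P_0(o)>0}P_0(o)\ln\frac{\|a_o(1)\|^2}{\|a_o(\rho)\|^2}.
\]
Divide by $1-\rho^2$ and let $\rho\to1$. The right side tends to $\sum_o\re\langle a_o(1),a_o'(1)\rangle=\re\langle\psi(1),\psi'(1)\rangle$. Fatou's lemma and Eq.~\eqref{eq:KL} yield
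\begin{equation}
\label{eq:julia}
\re\langle\psi(1),\psi'(1)\rangle\ge\frac L5\int_{s\le|\theta|\le\pi}\frac{d\theta}{2\pi|e^{i\theta}-1|^2}=\frac{L\cot(s/2)}{10\pi}\ge\frac L{17\eps},
\end{equation}
since $\cot(s/2)=\sqrt{4-\eps^2}/\eps$. Summing over $j$ and using $\sum_jq_j\le N$ proves the theorem.
\end{proof}

\subsection{Lower bound with the inverse}
\label{app:lower}

We use one published result on polynomial approximation.

\begin{lemma}[\cite{BCWZ,dW}]
\label{lem:or}
Let $2^{-n}\le\eta\le1/3$. A real polynomial that is within $\eta$ of the function $\mathrm{OR}$ at every point of $\{0,1\}^n$ has degree $\Omega(\sqrt{n\ln(1/\eta)})$.
\end{lemma}

\begin{theorem}
Every $\delta$-sound coherent algorithm makes $N=\Omega((\sqrt{dL}+L\ln d)/\eps)$ queries to $\cE_U$ and $\cE_{U^\dagger}$.
\end{theorem}

\begin{proof}
We bound $N\eps$ below by constant multiples of $L$, $L\ln d$ and $\sqrt{dL}$, in this order.

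\textit{Step 1: the term $L$.} With inverse queries, the state $\psi(z)$ of Appendix~\ref{app:fwd} is a Laurent polynomial with $\re\langle\psi(1),\psi'(1)\rangle\le N$. The polynomial $z^N\psi(z)$ has the same outcome probabilities on the unit circle. Applying Eq.~\eqref{eq:julia} to it gives $2N\ge L/(17\eps)$. (A bound of this order is known for phase estimation~\cite{MdW}.)

\textit{Step 2: the term $L\ln d$.} By Step 1 we may assume $\ln d\ge10$. Let $\psi(\bt)$ be the final state on $U=\operatorname{diag}(e^{i\theta_1},\dots,e^{i\theta_d})$, extended to an entire function on $\mathbb C^d$. Let $\Pi$ be the accepting projector, and set
\[
a(\bt)=\frac{\langle\Pi\psi(0),\psi(\bt)\rangle}{\|\Pi\psi(0)\|}.
\]
Then $a(0)\ge\sqrt{2/3}$, and $|a(\bt)|\le\sqrt\delta$ for every real $\bt$ satisfying $H_1$. A query has norm at most $e^{\|\im\bt\|_\infty}$, so
\begin{equation}
\label{eq:growth}
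|a(\bt)|\le e^{N\|\im\bt\|_\infty}.
\end{equation}

Let $\kappa=2s/\ln d$ and $\rho=1-1/d$. With the principal logarithm, define
\begin{equation}
\theta_j(z)=-\kappa\ln\!\big(1-\rho\,e^{2\pi ij/d}z\big),\qquad j=1,\dots,d .
\end{equation}
These are rotations of the classical example of an analytic function with bounded imaginary part and large real part. They are analytic near the closed unit disc and vanish at $z=0$.

Fix $|z|=1$, and write $\bt(z)=x+iy$ with $x,y\in\mathbb R^d$. Each argument of the logarithm has positive real part and modulus in $[1/d,2]$. Hence
\[
\|y\|_\infty\le b:=\kappa\pi/2,\qquad-\kappa\ln2\le x_j\le\kappa\ln d .
\]
Some index $j$ has $|e^{2\pi ij/d}z-1|\le\pi/d$, and then $x_j\ge\kappa\ln(d/(1+\pi))$. Some index $j'$ has $\re(e^{2\pi ij'/d}z)\le0$, and then $x_{j'}\le0$. For every real $t\in[-1,1]$ it follows that
\[
s\le\kappa\Big(\ln\frac d{1+\pi}-\pi\Big)\le(x+ty)_j-(x+ty)_{j'}\le\kappa\big(\ln(2d)+\pi\big)\le4s<\pi .
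\]
So $x+ty$ satisfies $H_1$.

The entire function $B(\zeta)=a(x+\zeta y)e^{iNb\zeta}$ is thus bounded by $\sqrt\delta$ on $[-1,1]$. By Eq.~\eqref{eq:growth} it is bounded by $1$ on the closed upper half-plane. The Poisson inequality for the half-plane gives
\[
\ln|B(i)|\le\frac1\pi\int_{\mathbb R}\frac{\ln|B(t)|}{1+t^2}\,dt\le\frac12\ln\sqrt\delta=-\frac L4 .
\]
Therefore $|a(\bt(z))|\le e^{Nb-L/4}$ for all $|z|=1$. By the maximum principle the same bound holds at $z=0$. Since $L\ge\ln3$, we obtain $Nb\ge L/4-\frac12\ln\frac32\ge L/16$, that is,
\begin{equation}
N\ge\frac{L\ln d}{16\pi s}.
\end{equation}

\textit{Step 3: the term $\sqrt{dL}$.} A majority vote over a constant number of runs lets us assume $\delta\le1/9$. Put $n=d-1$. If $3\delta<2^{-n}$, then $\sqrt{dL}\le2L$ and Step 1 suffices.

Otherwise, for $x\in\{0,1\}^n$ let $p(x)$ be the acceptance probability on $U=\operatorname{diag}(1,e^{isx_1},\dots,e^{isx_n})$. Then $p(0)\ge2/3$, and $p(x)\le\delta$ for $x\ne0$. A query equals $I+Y(x)$, where $Y(x)$ is linear in $x$ and $\|Y(x)\|\le|e^{is}-1|=\eps$. Expand $p=\sum_{m=0}^{2N}p_m$ by the number of factors $Y$ and $Y^\dagger$. Each $p_m$ is a real polynomial of degree at most $m$, and $p_m(0)=0$ for $m\ge1$. On $\{0,1\}^n$,
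\[
|p_m(x)|\le\binom{2N}m\eps^m\le(2eN\eps/m)^m .
\]
Let $M=\lceil\max\{2e^2N\eps,L\}\rceil$ and $\tilde p=\sum_{m\le M}p_m$. Then $|p-\tilde p|\le\sum_{m>M}e^{-m}\le\delta$ and $\tilde p(0)=p(0)$. So $1-\tilde p/\tilde p(0)$ approximates OR with error at most $3\delta$. Lemma~\ref{lem:or} gives $M=\Omega(\sqrt{dL})$, while Step 1 gives $M=\cO(N\eps)$.
\end{proof}

\subsection{Upper bound}
\label{app:upper}

We state three technical lemmas, use them to prove the arc test, and then deduce Theorem~\ref{thm:upper}.

Let $F$ be a matrix-valued function of $z=(z_1,\dots,z_n)$, defined for $|z_i|<1$. We call $F$ \textit{realizable} if there are a finite-dimensional space $\cH=\bigoplus_i\cH_i$ and a contraction
$S=\left(\begin{smallmatrix}S_{00}&S_{01}\\S_{10}&S_{11}\end{smallmatrix}\right)$, with $S_{11}$ acting on $\cH$, such that
\begin{equation}
\label{eq:real}
F(z)=S_{00}+S_{01}Z(I-S_{11}Z)^{-1}S_{10},\qquad Z=\bigoplus_iz_iI_{\cH_i}.
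\end{equation}
These are the transfer functions of operator theory~\cite{AM}. The first lemma collects their standard closure properties.

\begin{lemma}
\label{lem:closure}
Constant contractions and the coordinates $z_i$ are realizable. So are direct sums and products of realizable functions. If $F$ is scalar and realizable, and $f$ is given by Eq.~\eqref{eq:f} with $0<w<1$, then $f\circ F$ is realizable.
\end{lemma}

\begin{lemma}
\label{lem:clock}
Let $F$ be scalar and realizable, and let $M\ge1$ be an integer. There is a unitary circuit $\mathcal C$, made of fixed gates and $2M$ uses of $I\oplus Z$, with the following property. Suppose that all $|z_i|=1$, and that $G(\lambda)=F(\lambda z)$ extends analytically to a neighborhood of $|\lambda|\le R$, where $R>1$. Then
\[
\big|\sqrt2\,\bra0\mathcal C\ket0-G(1)\big|\le3R^{-M}\max_{|\lambda|\le R}|G(\lambda)|.
\]
\end{lemma}

\begin{lemma}
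\label{lem:window}
Let $0<h\le1$, let $K\ge1$ be an integer, and put $H_K=\sum_{i=1}^K1/i$ and $\beta=h/(2eH_K)$. There is a finitely supported real unit vector $(\phi_m)_{m\in\mathbb Z}$ such that $\Phi(t)=\sum_m\phi_me^{-imt}$ satisfies
\[
\int_{h<|t|\le\pi}|\Phi(t)|^2\frac{dt}{2\pi}\le e^{6-2K},
\]
and such that $\sum_m\phi_m^2e^{2r|m|}\le1+3000r/h$ for $0\le r\le\beta$.
\end{lemma}

The three proofs are in Appendix~\ref{app:lemmas}.

\begin{proof}[Proof of Lemma~\ref{lem:arc}]
In Steps 1--4 we assume $L\le d$. Set
\[
h=\frac g2,\qquad K=4d,\qquad w=\frac12\sqrt{\frac Ld},\qquad r=\min\Big\{\frac{hw}{3000},\beta\Big\},\qquad M=\Big\lceil\frac{8L}r\Big\rceil .
\]
Since $H_K=\cO(\ln d)$, we have $M=\cO(Q(d,\delta)/g)$. Take $\phi$ from Lemma~\ref{lem:window} and put $\tau=e^{6-8d}$. For $d\ge2$ we have $2d\tau\le e^{-d}/200$. Also $1/w\le2d$, so
\begin{equation}
\label{eq:tau}
\max\{d\tau,\tau/w\}\le\delta/200 .
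\end{equation}

\textit{Step 1: a smoothed sign.} Let $\chi(t)=1$ if $\dist(t,A)\le h$, and $\chi(t)=-1$ otherwise. On the span of the states $\ket m$ in the support of $\phi$, define
\[
\bra mT\ket{m'}=\int_{-\pi}^\pi\chi(t)e^{i(m-m')t}\frac{dt}{2\pi},\qquad
\Delta(u,v)=\sum_{m\ge0}u^m\ket m\bra m+\sum_{m<0}v^{|m|}\ket m\bra m .
\]
The matrix $T$ is a compression of multiplication by $\chi$, so $\|T\|\le1$. By Lemma~\ref{lem:closure}, the polynomial
\[
\Gamma(u,v)=\bra\phi\,\Delta(v,u)\,T\,\Delta(u,v)\,\ket\phi
\]
is realizable. At $(u,v)=(e^{i\theta},e^{-i\theta})$ we have $\Delta(u,v)=\operatorname{diag}(e^{im\theta})=\Delta(v,u)^\dagger$. Hence
\[
\Gamma(e^{i\theta},e^{-i\theta})=\int_{-\pi}^\pi\chi(t)\,|\Phi(t-\theta)|^2\frac{dt}{2\pi}\in[-1,1].
\]
This value is at least $1-2\tau$ if $\theta\in A$, and at most $-1+2\tau$ if $\dist(\theta,A)\ge g$. Indeed, in either case $\chi$ is constant on $(\theta-h,\theta+h)$. For $|u|,|v|\le e^r$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:window} give
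\begin{equation}
\label{eq:Gamma}
|\Gamma(u,v)|\le\sum_m\phi_m^2e^{2r|m|}\le1+w .
\end{equation}

\textit{Step 2: the map $f$.} For real $x\in[-1,1]$, the denominator of $f$ equals $(1+x)+w(1-x)$, which is at least $2w$. Thus
\begin{equation}
\label{eq:freal}
0\le f(x)\le1,\qquad f(x)\le\frac{1+x}{2w},\qquad1-f(x)\le\frac{1-x}2 .
\end{equation}
The pole $-(1+w)/(1-w)$ lies outside the disc $|x|\le1+w$. As $f$ is a M\"obius map with real coefficients, it sends this disc to the disc whose diameter joins the real points
\[
f(-1-w)=-\frac1{1+w}\qquad\text{and}\qquad f(1+w)=1+\frac{w^2}{2+w-w^2}.
\]
Consequently
\begin{equation}
\label{eq:fdisc}
|f(x)|\le1+w^2/2\qquad\text{for }|x|\le1+w .
\end{equation}

\textit{Step 3: the product.} The function $F=\prod_{j=1}^df(\Gamma(u_j,v_j))$ of $2d$ variables is realizable by Lemma~\ref{lem:closure}. Take $(u_j,v_j)=(e^{i\theta_j},e^{-i\theta_j})$. Then $I\oplus Z$ is diagonal with entries $1$ and $e^{\pm i\theta_j}$ in known positions. It costs one query to $O_{\bt}$ and one to $O_{\bt}^\dagger$: for each sign, compute the relevant index (or $0$), query, and uncompute. Its inverse has the same cost. The function in Lemma~\ref{lem:clock} is
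\[
G(\lambda)=\prod_{j=1}^df\big(\Gamma(\lambda e^{i\theta_j},\lambda e^{-i\theta_j})\big).
\]
By Eqs.~\eqref{eq:Gamma} and \eqref{eq:fdisc}, for every real $\bt$ it is analytic near the disc $|\lambda|\le e^r$, and bounded on that disc by $e^{dw^2/2}=e^{L/8}$. So the amplitude $a(\bt)=\bra0\mathcal C\ket0$ satisfies
\[
|\sqrt2\,a(\bt)-G(1)|\le3e^{L/8-8L}\le\delta/200 .
\]
By Step 1 and Eq.~\eqref{eq:freal}, every factor of $G(1)$ lies in $[0,1]$. A factor with $\theta_j\in A$ is at least $1-\tau$, and a factor with $\dist(\theta_j,A)\ge g$ is at most $\tau/w$. With $\eta=\delta/100$, Eq.~\eqref{eq:tau} now gives
\[
|\sqrt2\,a(\bt)-1|\le\eta\ \text{ in case 1},\qquad|\sqrt2\,a(\bt)|\le\eta\ \text{ in case 2}.
\]

\textit{Step 4: normalization.} The number $a_0=|a(c,\dots,c)|$ can be computed without queries, and it exceeds $1/2$. Append a qubit prepared with amplitude $1/(2a_0)$ on $\ket0$. The all-zero amplitude then has modulus $x=|a(\bt)|/(2a_0)$. Apply one round of amplitude amplification~\cite{BHMT}, which uses the circuit or its inverse three times in total, and accept on the all-zero outcome. The acceptance probability is $p(x)=(3x-4x^3)^2$.

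If all $\theta_j=c$, then $x=1/2$ and $p=1$. In case 1 we have $|x-1/2|\le2\eta$. Since $|p'|\le18$ on $[0,1]$, this gives $p\ge1-36\eta\ge1-\delta$. In case 2 we have $x\le\eta$, so $p\le9\eta^2\le\delta$. The test makes $12M$ queries.

\textit{Step 5: the range $L>d$.} Run the test above with error $e^{-d}$, which costs $\cO(d\ln d/g)$ queries. Take the majority of $t$ runs, where $t$ is the least odd integer with $t\ge8L/d$. The error is at most $2^te^{-dt/2}\le e^{-dt/8}\le\delta$, and certain acceptance is preserved. The total cost is $\cO(L\ln d/g)$.
\end{proof}

\begin{theorem}
There is a one-sided, $\delta$-sound coherent algorithm making $N=\cO((\sqrt{dL}+L\ln d)/\eps)$ queries to $\cE_U$ and $\cE_{U^\dagger}$. The same holds for testing $\mathcal N=\cE_I$ against $D(\mathcal N,\cE_I)\ge\eps$ for an arbitrary channel $\mathcal N$ with source-code access.
\end{theorem}

\begin{proof}
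\textit{Unitary channels.} The branches $\sigma$ of Eq.~\eqref{eq:singlet} are orthogonal, and Algorithm~\ref{alg:coh} never mixes them. Its acceptance probability is therefore the average over $\sigma$ of that of the arc test on the angles $\theta_j=\vartheta_{\sigma(j)}-\vartheta_{\sigma(1)}$. Under $H_0$ all these angles vanish. Under $H_1$, for every $\sigma$, one of them is at distance at least $\eps/2$ from $0$. Lemma~\ref{lem:arc} gives the claim.

\textit{General channels.} We build a phase oracle from $W$. Let $W$ act on registers $\mathsf A$ and $E$. Add a second $d$-dimensional register $\mathsf B$, and let $\mathrm{Sw}$ swap $\mathsf A$ and $\mathsf B$. Define the isometries
\[
J_0\ket x=\ket x_{\mathsf A}\ket0_{\mathsf B}\ket0_E,\qquad J_1\ket x=\ket0_{\mathsf A}\ket x_{\mathsf B}\ket0_E,\qquad V_0=\mathrm{Sw}\,WJ_0,\qquad V_1=WJ_1 .
\]
After tracing out $\mathsf A$ and $E$, the isometry $V_0$ implements $\mathcal N$ and $V_1$ implements the identity. Hence $D(\mathcal N,\cE_I)\le2\|V_0-V_1\|$. If $\mathcal N=\cE_I$, then $W\ket x\ket0=\ket x\ket e$ for a fixed $\ket e$, and so $V_0=V_1$.

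Add one qubit, with Pauli operator $X$, and set
\[
J=\frac{J_0\otimes\ket0+J_1\otimes\ket1}{\sqrt2},\qquad R_1=2JJ^\dagger-I,\qquad R_2=(W^\dagger\,\mathrm{Sw}\,W)\otimes X .
\]
Here $J$ is a known isometry, and $R_1$ and $R_2$ are reflections. Moreover,
\[
J^\dagger R_2J=\tfrac12\big(V_0^\dagger V_1+V_1^\dagger V_0\big)=I-\tfrac12(V_0-V_1)^\dagger(V_0-V_1).
\]
Let this $d\times d$ matrix have orthonormal eigenvectors $\ket{v_j}$ and eigenvalues $\cos\vartheta_j$, with $\vartheta_j\in[0,\pi]$. Then $\|V_0-V_1\|=2\sin(\max_j\vartheta_j/2)$. So all $\vartheta_j$ vanish if $\mathcal N=\cE_I$, and some $\vartheta_j\ge\eps/2$ if $D(\mathcal N,\cE_I)\ge\eps$.

The unitary $Y=R_1R_2$ satisfies $(Y+Y^\dagger)J=2JJ^\dagger R_2J$. Thus $J\ket{v_j}$ is an eigenvector of $Y+Y^\dagger$ with eigenvalue $2\cos\vartheta_j$. It therefore lies in the span of the eigenvectors of $Y$ with eigenvalues $e^{\pm i\vartheta_j}$.

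Prepare $J^{\otimes d}\ket\Psi$. Controlled on an index $j\ge1$, apply $Y$ to the $j$th copy, and do nothing if $j=0$. With controlled swaps to route the copy, this takes one uncontrolled query to each of $W$ and $W^\dagger$, because only $\mathrm{Sw}\otimes X$ and $R_1$ need a control. The inverse operation has the same cost. Decompose the initial state into joint eigenspaces of the $d$ copies of $Y$. On each nonzero component the operation is $O_{\bt}$, with $\theta_j=\pm\vartheta_{\sigma(j)}$ for some permutation $\sigma$ and some signs. These components are orthogonal and are never mixed. Lemma~\ref{lem:arc} with $A=\{0\}$ and $g=\eps/2$ completes the proof.
\end{proof}

\section{Query complexity of distance estimation}
\label{app:est}

\begin{theorem}
For $\eps\le1/6$, estimating $D(\cE_U,\cE_I)$ to additive error $\eps$ with probability at least $1-\delta$ takes $\Theta((\sqrt{dL}+L\ln d)/\eps)$ queries to $\cE_U$ and $\cE_{U^\dagger}$.
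\end{theorem}

\begin{proof}
Accepting when the estimate is at most $\eps$ gives a $\delta$-sound test at precision $3\eps$. Theorem~\ref{thm:lower} then gives the lower bound.

For the upper bound we keep one copy of $\ket\Psi$ throughout. We may then work with a fixed phase oracle, whose angles are the eigenangles of $U$ up to a common shift. For $i\in\mathbb Z/4\mathbb Z$ put $c_i=i\pi/2$ and $\rho_i=\max_j\dist(\theta_j,c_i)$. Let $\ell_i=\rho_i+\rho_{i+1}-\pi/2$. With $\ell$ as in Lemma~\ref{lem:dist}, we claim that
\begin{equation}
\label{eq:width}
\min\{\ell,\pi\}=\min\{\ell_0,\ell_1,\ell_2,\ell_3,\pi\}.
\end{equation}
Suppose that $\ell_i<\pi$, and rotate so that $c_i=0$. Each angle has a representative $t$ with $|t|\le\rho_i$, and $|t-\pi/2-2\pi m|\le\rho_{i+1}$ for some integer $m$. Since $\rho_i+\rho_{i+1}<3\pi/2$, we must have $m=0$. So all angles lie in $[\pi/2-\rho_{i+1},\rho_i]$, and $\ell\le\ell_i$. Conversely, let $c$ be the center of a shortest arc, and choose $i$ so that $c$ lies between $c_i$ and $c_{i+1}$. The triangle inequality gives $\rho_i+\rho_{i+1}\le\ell+\pi/2$, that is, $\ell_i\le\ell$. This proves Eq.~\eqref{eq:width}.

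The map $x\mapsto2\sin(x/2)$ is $1$-Lipschitz. It thus suffices to estimate each $\rho_i$ to error $\eps/2$, with failure probability at most $\delta/4$. We maintain an interval $[\alpha,\alpha+3b]$ containing $\rho_i$, starting from $[0,\pi]$. Run the arc test with center $c_i$, radius $\alpha+b$ and gap $g=b$. Keep $[\alpha,\alpha+2b]$ if it accepts, and $[\alpha+b,\alpha+3b]$ otherwise. By Lemma~\ref{lem:arc}, the new interval misses $\rho_i$ with at most the error probability of the test. Stop when the length is at most $\eps$, and output the midpoint.

The number of rounds is fixed in advance. In the $t$th round from the end, $b>(\eps/3)(3/2)^{t-1}$. We give that round the error probability $\delta_t=2^{-t}\delta/4$, so that $\ln(1/\delta_t)\le(t+3)L$. The errors sum to at most $\delta/4$, and the number of queries is
\[
\cO\Big(\frac{Q(d,\delta)}\eps\sum_{t\ge1}(t+3)(2/3)^t\Big)=\cO\big(Q(d,\delta)/\eps\big).\qedhere
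\]
\end{proof}

\section{Proof of technical lemmas}
\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:closure}}

Equation~\eqref{eq:real} says that $y=F(z)x$ exactly when $(y,\xi)=S(x,Z\xi)$ for some $\xi\in\cH$. In particular $\|F(z)\|\le1$. For a constant take $\cH=0$. For a coordinate take $S=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For a direct sum take the direct sum of the contractions.

For a product $F_2F_1$, define a map $(x,\xi_1,\xi_2)\mapsto(y,\xi_1',\xi_2')$ by $(p,\xi_1')=S_1(x,\xi_1)$ and $(y,\xi_2')=S_2(p,\xi_2)$. It is a composition of contractions, and it realizes $F_2F_1$.

Finally, put $a=(1-w)/(1+w)$, $a'=\sqrt{1-a^2}$ and $b(x)=(x+a)/(1+ax)$. Then $f=(1+b)/2=\bra+(1\oplus b)\ket+$, so it suffices to realize $b\circ F$. Given $(x,\xi)$, consider the equations
\[
y=ax+a'q,\qquad p=a'x-aq,\qquad(q,\xi')=S(p,\xi).
\]
They have a unique solution, linear in $(x,\xi)$, because $1+aS_{00}\ne0$. The first two give $|y|^2+|p|^2=|x|^2+|q|^2$. The third gives $|q|^2+\|\xi'\|^2\le|p|^2+\|\xi\|^2$. Adding these shows that $(x,\xi)\mapsto(y,\xi')$ is a contraction. If $\xi=Z\xi'$, then $q=F(z)p$, and solving the first two equations gives $y=b(F(z))x$. \qed

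\subsection{Proof of Lemma~\ref{lem:clock}}

Work in $\mathbb C^{2M}\oplus\cH$, with clock states $\ket0,\dots,\ket{2M-1}$ in the first summand. Let $\alpha$ be the uniform unit vector on the first $M$ clock states, and let $\gamma$ be the uniform unit vector on all $2M$. Prepare $\alpha$. For $t=0,\dots,2M-1$, apply $I\oplus Z$, and then apply $S$ to $\mathbb C\ket t\oplus\cH$, leaving the other clock states unchanged. Each of these contractions is the $\ket0$ block of a unitary that acts on one fresh qubit as well. Finish by undoing a preparation of $\gamma$. This defines $\mathcal C$.

The Taylor coefficients of $G$ are $G_0=S_{00}$ and $G_m=S_{01}Z(S_{11}Z)^{m-1}S_{10}$. Follow the component in which all fresh qubits are zero. By induction, its part in $\cH$ after step $t$ is $\sum_{u\le t}(S_{11}Z)^{t-u}S_{10}\alpha_u$. The amplitude left on $\ket t$ is therefore $\sum_{m\le t}G_m\alpha_{t-m}$. Write $\alpha(\lambda)=\sum_t\alpha_t\lambda^t$, and likewise for $\gamma$. Then
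\[
\bra0\mathcal C\ket0=\Lambda(G):=\int_{-\pi}^\pi G(e^{it})\,\alpha(e^{it})\,\overline{\gamma(e^{it})}\,\frac{dt}{2\pi}.
\]
By the Cauchy--Schwarz inequality, $|\Lambda(E)|\le\max_{|\lambda|=1}|E(\lambda)|$ for every continuous $E$. For $0\le m\le M$ we have $\Lambda(\lambda^m)=\sum_u\alpha_u\gamma_{u+m}=1/\sqrt2$. Hence $\sqrt2\Lambda(P)=P(1)$ for every polynomial $P$ of degree at most $M$.

We now use a classical polynomial approximation of $G$~\cite{Babenko}. The Poisson kernel $\mathcal P(t)=\sum_{l\in\mathbb Z}R^{-|l|}e^{ilt}$ is nonnegative and has mean one. For $|\lambda|\le1$ set
\[
E(\lambda)=R^{-M}\int_{-\pi}^\pi G(R\lambda e^{-it})\,e^{iMt}\,\mathcal P(t)\frac{dt}{2\pi}=\sum_{m\ge0}R^{m-M-|m-M|}G_m\lambda^m .
\]
The integral shows that $|E|\le R^{-M}\max_{|\lambda|\le R}|G|$. The series shows that $G-E$ is a polynomial of degree less than $M$. Therefore
\[
|\sqrt2\Lambda(G)-G(1)|=|\sqrt2\Lambda(E)-E(1)|\le(1+\sqrt2)R^{-M}\max_{|\lambda|\le R}|G|,
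\]
which proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:window}}

Let $X$ be a sum of $K+2$ independent variables, each uniform on an interval centered at $0$. Two of the intervals have half-width $h/4$. The others have half-widths $h/(2iH_K)$ for $i=1,\dots,K$. Then $|X|\le h$. With $\sinc x=\sin x/x$, put
\[
u_m=\mathbb E\cos(mX)=\sinc^2\Big(\frac{hm}4\Big)\prod_{i=1}^K\sinc\Big(\frac{hm}{2iH_K}\Big).
\]
The Fourier series with coefficients $u_m$ is $2\pi$ times the density of $X$, so it vanishes for $h<|t|\le\pi$.

The $i$th factor in the product has modulus at most $i/(e\beta|m|)$. This is at most $1/e$ when $i\le\beta|m|$. Hence
\begin{equation}
\label{eq:um}
|u_m|\le b_m\,e^{1-\min\{K,\beta|m|\}},\qquad b_m=\min\Big\{1,\frac{16}{h^2m^2}\Big\}.
\end{equation}
Comparison with integrals gives
\[
\sum_mb_m^2\le1+2\int_0^\infty\!\min\Big\{1,\Big(\frac4{hx}\Big)^4\Big\}dx\le\frac{12}h,\qquad
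\sum_m|m|b_m^2\le\frac8h\int_0^\infty\!\min\Big\{1,\Big(\frac4{hx}\Big)^3\Big\}dx=\frac{48}{h^2}.
\]

Let $v$ be the restriction of $u$ to $|m|\le K/\beta$, and let $\phi=v/\|v\|$. There are at least $1/h$ integers with $|m|\le1/h$. All of them are retained, and for them $u_m\ge\cos1>1/2$. So $\|v\|^2\ge1/(4h)$.

For $h<|t|\le\pi$, the Fourier series of $v$ equals that of $v-u$. Parseval's identity and Eq.~\eqref{eq:um} give
\[
\int_{h<|t|\le\pi}|\Phi(t)|^2\frac{dt}{2\pi}\le\frac{\|u-v\|^2}{\|v\|^2}\le48e^{2-2K}\le e^{6-2K}.
\]
For $0\le r\le\beta$ and $|m|\le K/\beta$, Eq.~\eqref{eq:um} gives $u_m^2e^{2r|m|}\le e^2b_m^2$. Using $e^x-1\le xe^x$, we conclude that
\[
\sum_m\phi_m^2\big(e^{2r|m|}-1\big)\le4h\cdot2re^2\sum_m|m|b_m^2\le\frac{384e^2r}h\le\frac{3000r}h .
\]
This proves the lemma. \qed

\end{document}
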